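# The Local Rate of Convergence of the Constrained Concave-Convex Procedure Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concave-convex procedure (CCCP), d.c. constraints, local convergence, Ostrowski's theorem, undecidability.

## Abstract

The concave-convex procedure (CCCP) treats a difference-of-convex (d.c.) program by repeatedly linearizing its concave terms. Sriperumbudur and Lanckriet asked how fast it converges near a local minimum, and suggested reading the answer from the spectral radius of a derivative of the iteration map. For smooth programs with a strongly convex surrogate objective, we give the exact convergence factor of CCCP as a generalized Rayleigh quotient, even when that derivative does not exist. Our main result is that no such formula is possible once constraints are linearized too. On strongly convex quadratically constrained quadratic programs with rational data and a Slater point, the convergence factors of the constrained procedure are exactly the upper semicomputable numbers in $[0,1)$. All of them occur in 22 variables. No algorithm can estimate the number of iterations per digit to within any constant factor, or decide which of two d.c. decompositions is faster. With an indefinite quadratic objective, it is also undecidable whether the procedure finds a local minimum with probability one.

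## 1 Introduction

The concave-convex procedure (Yuille and Rangarajan, 2003; Smola et al., 2005) addresses programs

$$\min_x\{f_0(x): f_i(x)\le 0,\ i\in[m]\},\qquad f_i=u_i-v_i, \tag{1}$$

in which all $u_i,v_i:\mathbb R^n\to\mathbb R$ are convex and the $v_i$ are differentiable. Write $\Omega$ for the feasible set and

$$\hat f_i(x;\bar x):=u_i(x)-v_i(\bar x)-(x-\bar x)^T\nabla v_i(\bar x)\ \ge\ f_i(x).$$

From $x^{(0)}\in\Omega$ the procedure iterates

$$x^{(l+1)}=\mathcal B(x^{(l)}),\qquad \mathcal B(\bar x):=\arg\min_x\{\hat f_0(x;\bar x):\hat f_i(x;\bar x)\le0,\ i\in[m]\}. \tag{2}$$

We reserve the name CCCP for the case $v_1=\dots=v_m=0$ and call the general case the *constrained procedure*. Lipp and Boyd (2016) describe many of its uses.

Sriperumbudur and Lanckriet (2012) applied Zangwill's theory to show that the limit points of both methods are stationary. They left local convergence open. Their proposal was to use Ostrowski's theorem, and the obstacle they identified was that the iteration map of CCCP is not known to be differentiable. We take up two questions from their paper. (i) At what rate does the procedure approach a solution? (ii) Can one tell whether it will reach a local minimum?

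For CCCP with smooth data, the obstacle can be removed. The map has a positively homogeneous first-order approximation, whose growth rate is a generalized Rayleigh quotient. The same holds for the constrained procedure when the Lagrange multiplier is unique.

Without uniqueness, the constrained procedure can carry out an arbitrary computation while it converges, and the outcome can control its speed. This happens on *convex* programs with quadratic data, a strongly convex objective and a Slater point. We use it to determine all possible convergence factors, and to show that neither (i) nor (ii) has an algorithmic answer. To our knowledge, no earlier work shows that the local rate of this procedure, or of a related sequential convex method, is uncomputable.

Section 2 defines the convergence factor and reviews what is known about it. Section 3 collects the tools from computability. Section 4 states the results and then proves them. Section 5 gives examples and open questions, and the Appendix proves a lemma on piecewise linear maps.

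## 2 Review of Local Convergence Theory

Let $x_*$ be a fixed point near which $\mathcal B$ is single-valued and satisfies $\|\mathcal B(x)-x_*\|=O(\|x-x_*\|)$. Its *convergence factor* is

$$\rho:=\lim_{l\to\infty}N_l^{1/l}=\inf_{l\ge1}N_l^{1/l},\qquad N_l:=\limsup_{x\to x_*}\frac{\|\mathcal B^l(x)-x_*\|}{\|x-x_*\|}. \tag{3}$$

The limit equals the infimum because $N_{k+l}\le N_kN_l$. If $\mathcal B$ is differentiable at $x_*$, then $\rho$ is the spectral radius that appears in Ostrowski's theorem (Ortega and Rheinboldt, 1970, Theorem 10.1.3).

In general, let $0<\theta<1$ and consider the estimate

$$\|x^{(l)}-x_*\|\le C\theta^l\|x^{(0)}-x_*\|\quad\text{for all }l\text{ and all }x^{(0)}\in\Omega\text{ near }x_*. \tag{4}$$

If $\theta>\rho$, then (4) holds for some $C$, since for some $k$ the map $\mathcal B^k$ shrinks small distances to $x_*$ by the factor $\theta^k$. Conversely, $\mathcal B$ takes values in $\Omega$, so (4) gives $N_l=O(\theta^l)$ and $\theta\ge\rho$. Thus, for $0<\rho<1$, the asymptotic worst-case number of iterations per digit is proportional to $1/\log(1/\rho)$.

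Exact values of $\rho$ are known in differentiable situations. Salakhutdinov et al. (2003) treat unconstrained CCCP, and Niu (2026) uses a related spectrum to compare decompositions. Messerer and Diehl (2020) obtain the exact rate of a class of sequential convex methods at regular solutions.

Under weaker assumptions, upper bounds on the rate are known for the d.c. algorithm and for inner approximation methods (Auslender et al., 2010; Bolte and Pauwels, 2016; Le Thi et al., 2018; Yu et al., 2021). Worst-case guarantees can also be computed for a fixed number of iterations (Abbaszadehpeivasti et al., 2024; Sambharya et al., 2025). Our results limit what any refinement of these approaches can say about a given program.

## 3 Computability and Piecewise Linear Iterations

A real number is *upper semicomputable* if some computer program prints a nonincreasing sequence of rationals converging to it. Every computable number has this property. So do some uncomputable ones, such as $1-\sum_{j\in H}2^{-j}$, where $H\subset\{1,2,\dots\}$ is the halting set.

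We use two classical facts. The halting problem is undecidable. First-order statements about polynomial inequalities over $\mathbb R$ with rational coefficients are decidable (Tarski, 1951).

We call a function *piecewise linear* if it is built from rational affine functions by rational linear combinations, maxima and minima. By induction on the expression, it can be written effectively as $g-\tilde g$, where $g$ and $\tilde g$ are maxima of finitely many rational affine functions.

**Lemma 1.** *Let $\alpha\in[0,1]$ be given by a program printing rationals $1\ge\alpha_1\ge\alpha_2\ge\dots$ with limit $\alpha$. One can compute a piecewise linear map $\Psi:[0,1]^9\to[0,1]^9$ and a nonempty open box $O\subset[0,1]^8$ such that the orbits $\zeta^{(l+1)}=\Psi(\zeta^{(l)})$ have the following properties.*

*(a) Along every orbit, the first coordinate $\zeta_1^{(l)}$ is nonincreasing and its limit is at most $\alpha$.*

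*(b) If $\zeta^{(0)}\in[0,1]\times O$, this limit equals $\min\{\zeta_1^{(0)},\alpha\}$.*

The proof, in the Appendix, combines known techniques. Simulation of machines by piecewise linear maps goes back to Moore (1990) and Koiran et al. (1994). Control of *every* orbit uses the recursion of Hooper (1966), arranged in the manner of Cassaigne et al. (2017). Blondel et al. (2001) used Hooper's work to show that stability of saturated linear systems is undecidable. The form of Theorem 4(i) below is modeled on the description of the entropies of multidimensional shifts by Hochman and Meyerovitch (2010).

## 4 Main Results

Section 4.1 gives the cases in which $\rho$ has a formula. Section 4.2 shows that in general it has none. The proofs are in Section 4.3.

### 4.1 A Local Convergence Theorem

Let $x_*$ be a Karush-Kuhn-Tucker (KKT) point of (1) satisfying the Mangasarian-Fromovitz qualification: some vector has negative inner product with $\nabla f_i(x_*)$ for all active constraints $i$. The multipliers then form a nonempty polytope $\Lambda$. With $\lambda_0:=1$, put

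$$A_\lambda:=\sum_{i=0}^m\lambda_i\nabla^2u_i(x_*),\qquad B_\lambda:=\sum_{i=0}^m\lambda_i\nabla^2v_i(x_*).$$

Let $\mathcal K$ be the cone of all $d$ with $d^T\nabla f_i(x_*)\le0$ for $i=0$ and for all active $i$. Define

$$Q_\lambda(d,h):=d^T(A_\lambda-B_\lambda)d+(d-h)^TB_\lambda(d-h),\qquad T(h):=\arg\min_{d\in\mathcal K}\max_{\lambda\in\Lambda}Q_\lambda(d,h).$$

**Theorem 2 (Local convergence).** *Suppose that all $u_i,v_i$ are $C^2$, that $u_0$ is strongly convex, and that $x_*$ is as above.*

*(i) $\mathcal B(x_*+h)=x_*+T(h)+o(\|h\|)$. In particular, $\mathcal B$ is Fréchet differentiable at $x_*$ if and only if $T$ is linear.*

*(ii) $\rho<1$ if and only if $\max_{\lambda\in\Lambda}d^T(A_\lambda-B_\lambda)d>0$ for all $d\in\mathcal K\setminus\{0\}$.*

*(iii) Suppose $B_\lambda=B$ is the same for all $\lambda\in\Lambda$, as is the case for CCCP and whenever the multiplier is unique. Then*

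$$\rho=\max_{d\in\mathcal K\setminus\{0\}}\ \frac{d^TBd}{\max_{\lambda\in\Lambda}d^TA_\lambda d}, \tag{5}$$

*with $\rho=0$ if $\mathcal K=\{0\}$.*

**Remark 3.** Part (i) is in the spirit of classical sensitivity analysis (Shapiro, 1988), and the condition in (ii) is the usual second-order sufficient condition. Under its hypotheses, Theorem 2 answers the question of Sriperumbudur and Lanckriet for CCCP. It needs neither strict complementarity nor linearly independent constraint gradients.

### 4.2 Uncomputability with D.C. Constraints

Let $\mathscr Q$ be the class of programs (1), each taken together with its decomposition, such that:

- all $u_i,v_i$ are convex polynomials of degree at most two with rational coefficients;
- $f_0$ is strongly convex and $f_1,\dots,f_m$ are convex;
- some point satisfies all constraints strictly.

Such a program has a unique minimizer $x_*$, and Theorem 2 gives $\rho<1$ there. When (5) applies, $\rho$ is an algebraic number that can be computed from the data.

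**Theorem 4 (The possible rates).**

*(i) The convergence factors of programs in $\mathscr Q$ are exactly the upper semicomputable numbers in $[0,1)$. Each of them occurs with $n=22$.*

*(ii) Fix any $R\ge1$. No algorithm, given a program in $\mathscr Q$ with $n=22$ and $\rho>0$, returns a number between $R^{-1}\log(1/\rho)$ and $R\log(1/\rho)$.*

*(iii) No algorithm, given two members of $\mathscr Q$ with $n=22$, the same functions $f_i$ and different convergence factors, decides which factor is smaller.*

So there is a single convex program with rational data whose convergence factor no algorithm can approximate to arbitrary accuracy. The next result concerns the limit itself.

**Theorem 5 (Finding a local minimum).** *From a Turing machine one can compute a program (1) with $n=24$, rational quadratic data, strongly convex $u_0$, convex $f_1,\dots,f_m$ and a Slater point, such that:*

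*(a) if the machine halts, the procedure converges to the unique global minimizer from every interior point of $\Omega$;*

*(b) if it does not halt, there is a nonempty open subset of $\Omega$ from which the procedure converges to a KKT point that is not a local minimizer.*

*Hence, for a starting point drawn from a positive density on $\Omega$, it is undecidable whether a local minimum is found with probability one.*

**Remark 6.** (i) For smooth unconstrained problems, CCCP almost surely avoids strict saddle points under suitable assumptions (Khamaru and Wainwright, 2019). Nouiehed et al. (2018) showed that linear constraints can make a saddle point attract an open set under projected gradient descent. The proof of Theorem 5 uses a two-variable mechanism of that kind.

(ii) Requiring a canonical decomposition does not remove the phenomenon. A constraint $u_i-v_i\le0$ can be written as $u_i(x)\le w_i\le v_i(x)$ with a new variable $w_i$. Each constraint is then convex or reverse convex, and the iterates in the original variables are unchanged.

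(iii) Our programs have many active constraints and are not generic. By Theorem 2(iii), non-unique multipliers are unavoidable in any example with an uncomputable factor.

Both theorems rest on a realization result. For quadratic forms $q$ and $v$, the procedure replaces $(q+v)-v$ by $q(x)+v(\bar x-x)$. This surrogate has no term coupling the new point $x$ with the step $\bar x-x$, and in a convex program both forms are positive semidefinite. We show that maxima of such surrogates can nevertheless impose any piecewise linear dynamics on the *direction* of $x$, and let that direction set the speed.

Write $x=(s,z,y)\in\mathbb R\times\mathbb R^{k+1}\times\mathbb R^{k+1}$, with $z$ and $y$ indexed by $0,\dots,k$. Given $K\ge2$, $0<a<b$, $\gamma\in(0,1)$ and $\Psi:[0,1]^k\to[0,1]^k$, define

$$\mathcal C:=\{x:\ 0\le z_j\le s\ \ (j\ge0),\quad |y_0|\le2bs,\quad |y_j|\le(1+K)s\ \ (j\ge1)\},$$

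$$\Theta(\zeta):=\big((1-\gamma)\zeta_0+\gamma\zeta_1,\ \Psi(\zeta_1,\dots,\zeta_k)\big),\qquad r(\zeta_0):=b-(b-a)\zeta_0.$$

For $\bar x=(\bar s,\bar z,\bar y)\in\mathcal C\setminus\{0\}$, let $x^+=(s^+,z^+,y^+)$ be given by

$$\zeta^+:=\Theta(\bar z/\bar s),\qquad s^+:=\frac{\bar s}{1+r(\zeta_0^+)},\qquad z^+:=s^+\zeta^+,\qquad y^+:=\bar z-z^+. \tag{6}$$

For $\bar x=0$ let $x^+:=0$.

**Proposition 7 (Realization).** *For every integer $K\ge2$ there is a rational $\Delta_K>0$ with the following property. Let $0<a<b$ be rationals with $b\le K\min\{1,a\}$ and $b-a\le\Delta_K$. Let $\Psi:[0,1]^k\to[0,1]^k$ be piecewise linear. One can compute rationals $\gamma\in(0,1)$ and $c>0$, and finitely many positive definite rational quadratic forms $q_i,v_i$, such that the function*

$$\Phi(x,d):=\max_i\{q_i(x)+v_i(d)\}$$

*satisfies, for all $\bar x\in\mathcal C$ and $x\in\mathbb R^{2k+3}$,*

$$\Phi(x,\bar x-x)\ \ge\ \Phi(x^+,\bar x-x^+)+c\,\bar s\,\|x-x^+\|. \tag{7}$$

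*Moreover, $x^+\in\mathcal C$.*

It is essential for Theorem 4(i) that $\Delta_K$ does not depend on $\Psi$.

### 4.3 Proofs

**Proof of Theorem 2.** Normalize $x_*=0$ and $f_0(0)=0$. Since every $A_\lambda$ is positive definite, $T$ is well defined, continuous and positively homogeneous.

(i) The function $\hat f_i(\cdot\,;0)$ has the same value and gradient at $0$ as $f_i$. The constraint qualification therefore gives a point that is strictly feasible for (2), with a uniform margin, for all centers $h$ near $0$. Hence $\mathcal B(h)$ exists, is unique, and has a multiplier $\lambda(h)$ that stays bounded as $h\to0$.

Put $L(x,\lambda;h):=\sum_{i\ge0}\lambda_i\hat f_i(x;h)$. Feasibility and convex duality give, for all $\mu\in\Lambda$ and all $x$,

$$L(\mathcal B(h),\mu;h)\le\hat f_0(\mathcal B(h);h)\le L(x,\lambda(h);h). \tag{8}$$

At $x=0$ the right side is at most $C\|h\|^2$. The function $L(\cdot,\mu;h)$ is uniformly strongly convex, is nonnegative at $0$, and has gradient $O(\|h\|)$ there. Thus $\|\mathcal B(h)\|=O(\|h\|)$.

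Let $0\ne h_j\to0$ and $t_j:=\|h_j\|$. Pass to a subsequence along which $h_j/t_j\to h$, $\mathcal B(h_j)/t_j\to d$ and $\lambda(h_j)\to\lambda$. The multipliers of inactive constraints vanish for large $j$, and the KKT conditions of (2) give $\lambda\in\Lambda$. Since $\mathcal B(h_j)\in\Omega$ and $f_0(\mathcal B(h_j))\le Ct_j^2$, we have $d\in\mathcal K$.

Take $x=t_je$ in (8), with $e\in\mathcal K$, and expand to second order. The terms of order zero and one vanish on the left and are nonpositive on the right. Dividing by $t_j^2/2$ and passing to the limit gives $Q_\mu(d,h)\le Q_\lambda(e,h)$ for all $\mu\in\Lambda$ and $e\in\mathcal K$. So $d=T(h)$, which proves (i).

By induction $\mathcal B^l(h)=T^l(h)+o(\|h\|)$, and therefore $N_l=\max_{\|h\|=1}\|T^l(h)\|$.

(ii) Let $F(d):=\max_\lambda d^T(A_\lambda-B_\lambda)d$. For $h\in\mathcal K$ and $\delta\in[0,1]$, comparison of $T(h)$ with $(1-\delta)h$ gives

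$$F(T(h))\le(1-\delta)^2F(h)+C\delta^2\|h\|^2.$$

If $F>0$ on $\mathcal K\setminus\{0\}$, a small $\delta>0$ yields $F(T(h))\le(1-\delta)F(h)$. Since $T$ maps $\mathbb R^n$ into $\mathcal K$, we get $\rho<1$.

If $F(h)<0$ for some $h\in\mathcal K$, the choice $\delta=0$ shows that $T^l(h)\not\to0$. If $F\ge0$ on $\mathcal K$ and $F(h)=0$ for a nonzero $h\in\mathcal K$, then $T(h)=h$. In both cases $\rho\ge1$.

(iii) Write $|d|_B^2:=d^TBd$ and $A(d):=\max_\lambda d^TA_\lambda d$, and let $\rho_*$ be the right side of (5). The point $d=T(h)$ minimizes $A(d)-2h^TBd$ on $\mathcal K$. Optimality along its ray gives

$$A(d)=h^TBd\le|h|_B|d|_B.$$

As $|d|_B^2\le\rho_*A(d)$, we obtain $|d|_B\le\rho_*|h|_B$ and $A(d)\le\rho_*|h|_B^2$. Iterating these bounds gives $\rho\le\rho_*$.

Suppose $\rho_*>0$, and let $h$ attain the maximum in (5). For $d\in\mathcal K$,

$$A(d)-2h^TBd\ \ge\ \rho_*^{-1}|d|_B^2-2|h|_B|d|_B\ \ge\ -\rho_*|h|_B^2,$$

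with equality at $d=\rho_*h$. Hence $T(h)=\rho_*h$ and $\rho\ge\rho_*$. □

**Proof of Proposition 7.** We use two small positive rationals. The first, $\varepsilon$, depends only on $K$, and we set $\Delta_K:=\varepsilon^6$. The second, $\eta$, is chosen afterwards, and we set $\gamma:=\eta^4$. Constants $C$ depend only on $K$. Constants $D$ may also depend on $a,b,\varepsilon,\Psi$, but not on $\eta$ or $\bar x$.

*Step 1: construction.* Introduce the linear forms

$$p:=bs-(b-a)z_0,\qquad \nu:=s+p.$$

Write $\Psi_j=g_j-\tilde g_j$ as in Section 3. (Hempel et al. (2015) use such splittings to represent piecewise affine maps by parametric programs.) Replace each affine piece $c_0+\sum_{i\ge1}c_i\omega_i$ of $g_j$ by the quadratic form

$$s\Big(c_0\nu+\sum_{i\ge1}c_i(y_i+z_i)\Big),$$

and let $G_j(x)$ be the maximum of these forms. Define $\tilde G_j$ from $\tilde g_j$ in the same way.

With $d=(s',z',y')$, let $\Phi:=\Phi_*+\Phi_0+\sum_{j=1}^k\Phi_j$, where

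$$\Phi_*:=as^2+2\max\{s'^2,p^2\}+\frac{s'^2}{2K},$$

$$\begin{aligned}\Phi_0:={}&\varepsilon^3|s'z_0'-py_0|+\varepsilon^4a\,\big|\nu z_0-(1-\gamma)s(y_0+z_0)-\gamma s(y_1+z_1)\big|\\&+\varepsilon^5\big(az_0^2+y_0^2+z_0'^2+y_0'^2\big),\end{aligned}$$

$$\begin{aligned}\Phi_j:={}&\eta^3|s'z_j'-py_j|+\eta^4\max\{\nu z_j+2\tilde G_j,\ 2G_j-\nu z_j\}\\&+\eta^5\big(z_j^2+y_j^2+z_j'^2+y_j'^2\big).\end{aligned}$$

The term $\Phi_*$ will force $s'=p$, which gives the point and the step a common factor. The first terms of $\Phi_0$ and $\Phi_j$ use this factor to copy $z'$ into $y$, so that $y+z$ equals the previous value $\bar z$. The second terms then apply $\Theta$.

Choose one branch of every maximum and absolute value. Each resulting monomial involves only $x$ or only $d$. So $\Phi$ is a finite maximum of sums $q_i(x)+v_i(d)$ of rational quadratic forms.

*Step 2: positive definiteness.* First consider a branch of $\Phi_*+\Phi_0$ with $\gamma$ replaced by $0$. The second absolute value is then $|pz_0-sy_0|$. Put $S:=\sqrt a\,s$ and $Z:=\sqrt a\,z_0$. From $b^2\le K^2a$ and $(b-a)^2\le\varepsilon^6Ka$ we get $|p|\le C(|S|+\varepsilon^3|Z|)$. The form in $x$ is therefore at least

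$$S^2+\varepsilon^5(Z^2+y_0^2)-C\varepsilon^3(|S|+\varepsilon^3|Z|)(|Z|+|y_0|).$$

The form in $d$ is at least

$$\frac{s'^2}{2K}+\varepsilon^5(z_0'^2+y_0'^2)-\varepsilon^3|s'z_0'|.$$

Since $\varepsilon^6=o(\varepsilon^5)$, these forms are positive definite in $x^0:=(s,z_0,y_0)$ and $d^0:=(s',z_0',y_0')$ once $\varepsilon$ is small in terms of $K$.

Apart from the squares with weight $\eta^5$, every remaining term has a factor $s$, $p$, $\nu$ or $s'$. Their sum, including the terms in $\gamma$, is at most $D\eta^3(\|x^0\|\|x\|+\|d^0\|\|d\|)$ in absolute value. The squares with weight $\eta^5$ cover all coordinates outside $x^0$ and $d^0$. Since $\eta^6=o(\eta^5)$, all $q_i,v_i$ are positive definite for small $\eta$.

*Step 3: invariance of $\mathcal C$.* The case $\bar x=0$ of the proposition is now clear. By homogeneity we assume $\bar s=1$ from here on. Then $1/(1+K)\le s^+\le1$, $0\le z_j^+\le s^+$ and $|y_j^+|\le1\le(1+K)s^+$. Also

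$$y_0^+=(1-s^+)\zeta_0^++\gamma(\bar z_0-\bar z_1).$$

So $|y_0^+|\le(b+\gamma(1+K))s^+\le2bs^+$ for small $\eta$, and $x^+\in\mathcal C$.

*Step 4: sharpness.* The function $x\mapsto\Phi(x,\bar x-x)$ is convex by Step 2. It suffices to show that its one-sided derivative at $x^+$ in any direction $\dot x$ is at least $c\|\dot x\|$. Dots denote such derivatives.

Near $x^+$ use the coordinates $\nu$, $\omega:=(y+z)/\nu$ and $\zeta:=z/s$. The inverse change is

$$s=\frac{\nu}{1+r(\zeta_0)},\qquad z=s\zeta,\qquad y=\nu\omega-z.$$

We have $p=r(\zeta_0)s$ and $s'=1-s$. At $x^+$,

$$\nu=1,\qquad\omega=\bar z,\qquad\zeta=\Theta(\omega),\qquad s'=p\in\Big[\frac a{1+K},\,Ka\Big].$$

With $E:=|\dot\nu|+\varepsilon^6|\dot\zeta_0|$, it follows that

$$|\dot s|\le CE,\qquad|\dot z_j|+|\dot y_j|\le C(E+|\dot\omega_j|+|\dot\zeta_j|). \tag{9}$$

We begin with $\Phi_*$. If $\dot\zeta_0=0$, then $\dot s=s\dot\nu$ and $\dot p=p\dot\nu$. In this case, writing $r=r(\zeta_0)\in[a,Ka]$,

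$$\dot\Phi_*=\begin{cases}s^2(2a+4r^2-r/K)\,|\dot\nu|,&\dot\nu\ge0,\\ s^2(-2a+4r+r/K)\,|\dot\nu|,&\dot\nu\le0.\end{cases}$$

Both expressions are at least $as^2|\dot\nu|$. A nonzero $\dot\zeta_0$ changes $\dot s$ and $\dot p$ by at most $\varepsilon^6|\dot\zeta_0|$. At $x^+$, both branches of $\Phi_*$ have partial derivatives at most $Ca$ in absolute value with respect to $s$, $s'$ and $p$. Hence, in every direction,

$$\dot\Phi_*\ge a\big(|\dot\nu|/C-C\varepsilon^6|\dot\zeta_0|\big). \tag{10}$$

For $j\ge0$, the identities $z_j'=\bar z_j-z_j$ and $s'-p=1-\nu$ give

$$s'z_j'-py_j=s'(\bar z_j-\nu\omega_j)+(1-\nu)y_j.$$

This vanishes at $x^+$, and the derivative of its absolute value is at least

$$p|\dot\omega_j|-(p+|y_j|)|\dot\nu|. \tag{11}$$

The second absolute value in $\Phi_0$ equals $\nu s\,|\zeta_0-(1-\gamma)\omega_0-\gamma\omega_1|$. It also vanishes at $x^+$, and its derivative is at least $|\dot\zeta_0|/C-|\dot\omega_0|-\gamma|\dot\omega_1|$.

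By the definition of $\mathcal C$, the numbers $az_0$, $y_0$, $z_0'=y_0$ and $y_0'=\bar y_0-y_0$ are all at most $Ca$ in absolute value at $x^+$. By (9), the last term of $\Phi_0$ thus has derivative at least $-Ca\varepsilon^5(E+|\dot\omega_0|+|\dot\zeta_0|)$. Together with (10) and (11), this gives

$$\dot\Phi_*+\dot\Phi_0\ge a\Big[\Big(\frac1C-C\varepsilon^3\Big)|\dot\nu|+\Big(\frac{\varepsilon^3}C-C\varepsilon^4\Big)|\dot\omega_0|+\Big(\frac{\varepsilon^4}C-C\varepsilon^5\Big)|\dot\zeta_0|\Big]-a\eta^4|\dot\omega_1|. \tag{12}$$

Fix $\varepsilon$, depending only on $K$, so that Step 2 applies and the three coefficients in the square bracket are positive.

Now let $j\ge1$. Near $x^+$ we have $G_j=\nu s\,g_j(\omega)$ and $\tilde G_j=\nu s\,\tilde g_j(\omega)$, where these functions use only $\omega_1,\dots,\omega_k$. The maximum in $\Phi_j$ therefore equals

$$\nu s\big(|\zeta_j-\Psi_j(\omega)|+g_j(\omega)+\tilde g_j(\omega)\big).$$

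Since $\zeta_j=\Psi_j(\omega)$ at $x^+$, its derivative is at least $|\dot\zeta_j|/C-D\big(E+\sum_{i\ge1}|\dot\omega_i|\big)$. Using (9) and (11) for the other two terms, we obtain

$$\sum_{j\ge1}\dot\Phi_j\ge\sum_{j\ge1}\Big[\Big(\frac{\eta^3}D-D\eta^4\Big)|\dot\omega_j|+\Big(\frac{\eta^4}D-D\eta^5\Big)|\dot\zeta_j|\Big]-D\eta^3E. \tag{13}$$

Add (12) and (13). For small $\eta$, each of $|\dot\nu|$, $|\dot\omega_j|$ and $|\dot\zeta_j|$, $j\ge0$, has a positive coefficient independent of $\bar x$. By (9), $\dot\Phi\ge c\|\dot x\|$ for some $c>0$, which proves (7).

For given rational $\eta$ and $c$, the conclusions of the proposition form a first-order statement. So suitable values can be found by enumeration and Tarski's decision procedure. □

**Proof of Theorem 4.** For a program in $\mathscr Q$, the minimizer and the graphs of the maps $\mathcal B^l$ have first-order descriptions computable from the data. For rational $\theta>0$, the inequality $N_l<\theta^l$ is therefore decidable. By (3), the rationals above $\rho$ can be enumerated, so $\rho$ is upper semicomputable. Theorem 2(ii) gives $\rho<1$.

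For the converse, take $\alpha$ and $\Psi$ as in Lemma 1, and apply Proposition 7 with $k=9$. Consider the program in $(x,t)\in\mathbb R^{21}\times\mathbb R$,

$$\min\big\{t+t^2+\tau\|x\|^2:\ x\in\mathcal C,\ \ s\le1,\ \ \big(q_i(x)+v_i(x)-t\big)-v_i(x)\le0\ \text{ for all }i\big\}, \tag{14}$$

where $\tau>0$ is rational. The objective and the linear constraints have zero concave part. This program belongs to $\mathscr Q$, and its minimizer is the origin.

At a feasible center $(\bar x,\bar t)$, the linearized constraints say that $t\ge\Phi(x,\bar x-x)$. As $\Phi\ge0$, the subproblem minimizes $\Phi+\Phi^2+\tau\|x\|^2$ over $x\in\mathcal C$ with $s\le1$. The gradient of $\tau\|x\|^2$ at $x^+$ has norm at most $\tau\bar s$ times a constant depending only on $K$. By (7), for a small computable $\tau$ the unique solution is $x^+$.

The procedure thus follows (6) exactly from every feasible point. If $s^{(0)}=0$, it reaches the origin in one step. Otherwise $\zeta^{(l)}:=z^{(l)}/s^{(l)}$ satisfies

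$$\zeta^{(l+1)}=\Theta(\zeta^{(l)}),\qquad\frac{s^{(l+1)}}{s^{(l)}}=\frac1{1+r(\zeta_0^{(l+1)})}.$$

For $l\ge1$ we have $t^{(l)}=O((s^{(l)})^2)$, so the norm of $(x^{(l)},t^{(l)})$ lies between two fixed positive multiples of $s^{(l)}$. We claim that

$$\rho=\frac1{1+r(\alpha)}. \tag{15}$$

Let $\alpha'>\alpha$. The sets of starting points in $[0,1]^9$ for which $\zeta_1^{(l)}<\alpha'$ are relatively open. By Lemma 1(a), they increase with $l$ and cover the cube. By compactness, one of them, with index $l_0$, is the whole cube. Hence

$$\zeta_0^{(l)}\le\alpha'+(1-\gamma)^{l-l_0}$$

for all orbits and all $l\ge l_0$. As $r$ is decreasing, (4) holds for every $\theta$ between $1/(1+r(\alpha))$ and $1$.

By Lemma 1(b), some orbit has $\zeta_1^{(l)}\to\alpha$, and so $\zeta_0^{(l)}\to\alpha$. It is realized from points arbitrarily near the origin, and along it $s^{(l+1)}/s^{(l)}\to1/(1+r(\alpha))$. This proves (15).

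(i) The factor $0$ occurs for $\min\|x\|^2$ with no concave part. Let $\rho_*\in(0,1)$ be upper semicomputable, and put $r_*:=1/\rho_*-1$. Choose an integer $K\ge r_*+2$. Then choose rationals $a<r_*<b$ close enough to $r_*$ for Proposition 7 to apply. The number

$$\alpha:=\frac{b+1-1/\rho_*}{b-a}\in(0,1)$$

is an increasing rational function of $\rho_*$, so it is upper semicomputable. By (15), $\rho=\rho_*$.

(ii) Choose an integer $K>2R^2$, and put $b:=\min\{\Delta_K,1/2\}$ and $a:=b/K$. Given a Turing machine, let $\alpha_j:=0$ if it halts within $j$ steps, and $\alpha_j:=1$ otherwise. By (15),

$$\log(1/\rho)=\begin{cases}\log(1+b)\ge b/2&\text{if the machine halts},\\ \log(1+a)\le b/K&\text{otherwise}.\end{cases}$$

An estimate within the factor $R$ would separate the two cases.

(iii) In the program used for (ii), obtain a second decomposition by replacing every form $v_i$ with $\beta\|x\|^2$. At the origin, $\mathcal K=\mathcal C\times\{0\}$, and the multipliers of the quadratic constraints range over the unit simplex. So (5) applies and gives the factor $1/(1+\kappa/\beta)$, where

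$$\kappa:=\tau+\min_{x\in\mathcal C,\ \|x\|=1}\ \max_iq_i(x)>0.$$

By Tarski's theorem we can find a rational $\beta$ with $a<\kappa/\beta<b$. The original decomposition has the smaller factor exactly when the machine halts. □

**Proof of Theorem 5.** Start from the program in the proof of Theorem 4(ii), say for $R=1$. There $b\le1/2$, and $\alpha$ is $0$ if the machine halts and $1$ otherwise. Add two variables $\xi,e$ and the linear constraints

$$0\le\xi\le s,\qquad 0\le e\le1,\qquad e\ge s/2-z_1.$$

Take

$$u_0:=t+t^2+\tau(\|x\|^2+\xi^2+e^2),\qquad v_0:=\tau\big(\xi^2/2-2\xi e+3e^2\big).$$

Both functions are convex, and a Slater point exists. The objective is

$$t+t^2+\tau\big(\|x\|^2+\xi^2/2+2\xi e-2e^2\big).$$

Its unique global minimizer on $\Omega$ is $(x,t,\xi,e)=(0,0,0,1)$. The origin is a KKT point. It is not a local minimizer, because the feasible points $(0,0,0,e)$ have value $-2\tau e^2$.

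Put $\ell(x):=\max\{0,s/2-z_1\}$, $c_1:=\bar\xi/2-\bar e$ and $c_2:=3\bar e-\bar\xi$. Up to a constant, the new variables contribute $\tau(\xi-c_1)^2+\tau(e-c_2)^2$ to the subproblem.

Omit the constraint $\xi\le s$ for the moment, and minimize over $\xi\ge0$ and $e\in[\ell(x),1]$. Up to a constant, this leaves the convex term $\tau\max\{0,\ell(x)-c_2\}^2$. Since $c_2\ge-\bar s$, its subgradients at $x^+$ are $O(\tau\bar s)$. By (7), for a small computable $\tau$ the solution is still $x^+$, together with

$$\xi^+=\max\{0,\bar\xi/2-\bar e\},\qquad e^+=\min\big\{1,\max\{\ell(x^+),\,3\bar e-\bar\xi\}\big\}. \tag{16}$$

The omitted constraint holds, because $\xi^+\le\bar s/2$ and $s^+\ge2\bar s/3$. In all cases $(x^{(l)},t^{(l)},\xi^{(l)})\to0$. If $s^{(0)}>0$, then also $\xi^{(l)}/s^{(l)}\le(3/4)^l$.

Suppose the machine halts. Every interior point of $\Omega$ has $s^{(0)}>0$, and Lemma 1(a) gives $\zeta_1^{(l)}\to0$. So eventually $e^{(l)}\ge s^{(l)}/4>\xi^{(l)}$. From then on, by (16), $\xi$ is zero and $e$ at least doubles at each step until it reaches $1$. This proves (a).

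Suppose the machine does not halt. Take a strictly feasible start with $\zeta_1^{(0)}>1/2$, $(\zeta_2^{(0)},\dots,\zeta_9^{(0)})\in O$ and $3e^{(0)}<\xi^{(0)}$. Such points form a nonempty open set. By Lemma 1, $\zeta_1^{(l)}$ is constant, so $\ell(x^{(l)})=0$ for all $l$. By (16), $e^{(l)}=0$ for $l\ge1$, and the sequence converges to the origin. □

## 5 Examples and Open Questions

**Example 8.** Minimize $\|x\|^2-x^TMx$ over $x\ge0$ in $\mathbb R^2$, where $M$ has diagonal entries $1/2$ and off-diagonal entries $-1/4$. The CCCP map is $x\mapsto\max\{Mx,0\}$, taken coordinatewise. It is not differentiable at the minimizer $0$, so Ostrowski's theorem does not apply. Formula (5) gives $\rho=1/2$, although $M$ has spectral radius $3/4$.

**Example 9.** Apply Proposition 7 with $k=1$ and the tent map $\Psi(\zeta)=\min\{2\zeta,2-2\zeta\}$. The corresponding program (14) is a member of $\mathscr Q$ in six variables. Every sequence converges linearly to the minimizer, while the ratio $z_1^{(l)}/s^{(l)}$ follows the tent map exactly. The direction of approach is therefore chaotic.

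Two questions remain. First, the moving balls method of Auslender et al. (2010) restricts each $u_i$ to a multiple of $\|x\|^2$. We do not know whether its convergence factor is computable. Second, Theorem 2 assumes strong convexity. We do not know whether the rate of CCCP is computable for polynomial data when $u_0$ is only strictly convex.

## 6 Conclusion

Under the hypotheses of Theorem 2, the concave-convex procedure converges locally at a linear rate, in the sense of (4), exactly when the second-order sufficient condition holds. If the linearized curvature is the same for all multipliers, as it is for CCCP, the rate is the Rayleigh quotient (5). Otherwise, even for convex quadratic data, it can be any number in $[0,1)$ that is computably approximable from above. Better and better upper bounds on the rate can always be found, but no general method can tell how far they are from the truth.

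## Appendix: Proof of Lemma 1

*The job.* A *job* is a deterministic machine whose only memory is four stacks over finite alphabets, initially empty. In one step it reads the top symbols and, following a fixed table, performs on each stack at most one pop and then at most one push. The table covers all combinations of top symbols and empty stacks, so the job never stops. The fourth stack holds bits.

Some table entries are marked. When such an entry is used, the job *announces* the word $w=w_1\dots w_j$ that is on the fourth stack at the start of the step, read from the top. Put $[w]:=\sum_iw_i2^{-i}$.

One stack can hold the state of a Turing machine and two can hold its tape. So we can construct a job that, for $j=1,2,\dots$, computes $2^{-j}\lceil2^j\alpha_j\rceil$ and announces its $j$-bit expansion if this number is less than $1$. Every announced word has $[w]\ge\alpha$. If $\alpha<1$, then

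$$\inf_w\big([w]+2^{-|w|}\big)=\alpha. \tag{17}$$

*The supervisor.* A second machine will restart the job again and again, whatever its own initial contents. It has seven stacks, each holding an infinite word:

- the four job stacks, with an extra symbol $\#$ that the job treats as an empty stack;
- two stacks whose symbols are a blank and two markers;
- a control stack, whose top symbol records the position in the procedure below and which of the previous two stacks is currently $X$.

The procedure $\mathrm{Sweep}(X,Y)$ is as follows.

1. If the top of $X$ is not blank, return at once.
2. Push on $Y$ a marker recording the line, 3 or 4, that made this call. Push $\#$ on each job stack.
3. While the top of $X$ is blank: pop $X$; call $\mathrm{Sweep}(Y,X)$; push a blank on $Y$; perform one step of the job.
4. While the top of $Y$ is blank: pop $Y$; call $\mathrm{Sweep}(Y,X)$; push a blank on $X$; pop each job stack whose top is not $\#$.
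5. Pop $Y$ and each job stack. Exchange the names $X$ and $Y$, and resume just after the call in the line recorded by the popped marker.

Return addresses are kept in the markers, so finitely many control symbols suffice. The run is defined forever from any contents of the stacks.

The *size* of a call is the number of consecutive blanks on top of its first argument. A call of finite size $j\ge1$ makes calls of sizes $0,\dots,j-1$ in line 3 and of sizes $j-1,\dots,0$ in line 4. By induction it terminates, runs the first $j$ steps of the job from empty stacks, and restores the six stacks other than the control stack. For the job stacks, note that line 3 leaves at most $j$ symbols above each new $\#$, and line 4 removes them. A call of infinite size makes calls of every finite size.

We claim that *every run makes calls of arbitrarily large finite size*. Suppose not. Then all calls made during the run have bounded size. Each terminates and restores the stacks, so we may skip over them.

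In the remaining execution, line 3 cannot loop forever, because the sizes of its calls increase. Line 4 cannot loop forever, because the sizes of its calls are finite and decrease. So line 5 is reached infinitely often.

Suppose there are $j$ blanks on top of $X$ at one visit to line 5. After the return they are on top of $Y$. If execution resumes in line 3, then line 4 starts with at least $j+1$ blanks on $Y$. If it resumes in line 4, one blank is pushed on $X$ and the $j$ blanks are then moved to $X$. In both cases a call of size at least $j-1$ is made if $j\ge1$, so $j$ is finite. In both cases the next visit to line 5 finds at least $j+1$ blanks on $X$. The sizes are thus unbounded, a contradiction.

*The map.* The coordinates $\zeta_3,\dots,\zeta_9$ encode the stacks. For a stack with alphabet $\{1,\dots,N\}$, pushing the symbol $i$ is the map

$$\pi_i(\xi):=\frac{2i-1+\xi}{2N+1}.$$

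The intervals $I_i:=\pi_i([0,1])$ are disjoint. A value in $I_i$ has top symbol $i$, and popping applies $\pi_i^{-1}$. The infinite word $i_1i_2\dots$ has the code $\lim_j\pi_{i_1}\circ\dots\circ\pi_{i_j}(0)$.

All codes lie in $\bigcup_i\pi_i(J)$, where $J:=[\frac1{2N+1},\frac{2N}{2N+1}]$. Choose a piecewise linear function with values in $[0,1]$ that is $1$ on $\bigcup_i\pi_i(J)$ and $0$ outside $\bigcup_iI_i$. Denote it by $\chi_j$ for the stack in coordinate $j$.

Specifying the seven top symbols determines a closed box in $[0,1]^9$, and these boxes are disjoint. On each box, one instruction of the supervisor acts affinely on $\zeta_3,\dots,\zeta_9$. We add three rules.

- The coordinate $\zeta_2$ follows the fourth job stack, with $\#$ counted as the bit $0$. Pushing a bit $i$ replaces $\zeta_2$ by $(i+\zeta_2)/2$. Popping it replaces $\zeta_2$ by $2\zeta_2-i$, clipped to $[0,1]$.
- A function $H$ equals $\zeta_2$ on the boxes where the job announces a word, and equals $1$ on the other boxes.
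- There is an extra control symbol, *start*, which is never written. On its boxes, $\zeta_2$ is unchanged and the stack coordinates are reset to fixed rational codes. These put only blanks on $X$ and $Y$, only $\#$ on the job stacks, and the control at line 2.

To extend these rules to the cube, let $\varphi_P$ be the function prescribed on a box $P$, clipped to $[0,1]$. Choose a piecewise linear $\psi_P$ with values in $[0,1]$ that is $1$ on $P$ and $0$ on the other boxes. Then $\max_P\min\{\varphi_P,\psi_P\}$ agrees with $\varphi_P$ on each $P$. This defines $\Psi_2,\dots,\Psi_9$ and $H$. Finally, set

$$\Psi_1(\zeta):=\min\{\zeta_1,\ H(\zeta),\ \chi_3(\zeta_3),\dots,\chi_9(\zeta_9)\}.$$

All of this is computable from the given program.

*Verification.* The first coordinate is nonincreasing along every orbit. If an orbit ever leaves the union of the boxes, that coordinate becomes $0$ and (a) holds.

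Otherwise, from time $1$ on, the orbit follows a run of the supervisor. To see this, read a word from each stack coordinate by repeated popping. If a value outside $\bigcup_iI_i$ is met, complete the word arbitrarily. The added symbols are never exposed, since the orbit stays in the boxes.

Within a call made during this run, every pop of the fourth job stack undoes an earlier push, and it does so exactly on $\zeta_2$. So when the job announces $w$ within such a call,

$$[w]\le\zeta_2\le[w]+2^{-|w|}.$$

By the claim, every word of the job is eventually announced in this way. Thus (17) gives (a), the case $\alpha=1$ being trivial.

For (b), let $O$ be an open box on which $0<\zeta_2<1$, all $\chi_j$ equal $1$, and the control symbol is *start*. After one step, an orbit from $[0,1]\times O$ carries exact codes and runs a call of infinite size. All $\chi_j$ remain equal to $1$. Every announcement comes from a correctly started copy of the job, so $H\ge\alpha$ throughout. Hence $\zeta_1^{(l)}\ge\min\{\zeta_1^{(0)},\alpha\}$ for all $l$, and (b) follows from (a). □
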